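# Exact Marginals of Chain Graph Models and the Tightness of Segregated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graph models combine directed and symmetric dependence. When some of their variables are hidden, Shpitser showed that a segregated graph represents the conditional independences that remain. The resulting model contains every marginal distribution, but it may also contain distributions far from all marginals.

We strengthen this representation from independences to distributions. First, we give a projection of any hidden variable chain graph that preserves the entire marginal model, on arbitrary state spaces. Second, for continuous observed variables, we give a necessary and sufficient graphical condition, checkable in polynomial time, for the marginals to be dense in the positive part of the segregated graph model in total variation. Third, we extend the characterization to data subject to selection.

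We apply the results to models of interference on a network.

## 1 Introduction

Directed acyclic graphs (DAGs) describe asymmetric dependence, and undirected graphs describe symmetric dependence. Chain graphs (CGs), which we always read with the Lauritzen-Wermuth-Frydenberg Markov property [9], describe both at once. Hiding some variables produces a *marginal model*, which may obey inequalities and further equalities as well as conditional independences.

Much is known for DAGs. Evans gave an exact representation of their marginal models [3] and found all equality constraints in the discrete case [4]. Henson, Lal and Pusey [11] gave a sufficient condition for independences to be the only constraints. Evans [6] showed that a discrete marginal model free of inequalities is itself a DAG model, and raised the continuous case. That case behaves differently, since the instrumental inequality disappears for a continuous treatment [10]. A Gaussian version of the question is studied in [7], and selection in [1, 12].

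For CGs, Shpitser [18, Theorem 4.1 and Corollary 4.1] proved that the independences of any marginal are represented by a *segregated graph* (SG). Sadeghi [16] represented them under both marginalization and conditioning; see also [14]. Sherman and Shpitser [17] obtained a finer factorization when hidden variables are kept away from undirected blocks. All of these results describe supermodels of the marginal model.

In this paper we describe the marginal model itself, wherever the hidden variables lie. We then determine exactly when the SG model loses nothing, with or without selection.

Section 2 gives an example and section 3 fixes notation. Section 4 contains the exact representation, section 5 the criterion, and section 6 its extension to selection and an application. Section 7 concludes. The main text explains each step, and full proofs are in the supplementary material.

## 2 Motivating Example: Interference with a Hidden Cause

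Consider a continuous version of the vaccination study in [18]. A dose $A$ affects a followup measurement $F$, which guides a booster $B$. The outcomes $Y_1,Y_2$ of a child and a mother interfere with each other, and the child's health $U$ is hidden:
$$A\to F\to B\to Y_1,\qquad A\to Y_1,\qquad A\to Y_2,\qquad Y_1-Y_2,\qquad F\leftarrow U\to Y_1 .$$
The observed independences are $B\perp A\mid F$ and $Y_2\perp (F,B)\mid A,Y_1$. Our results show that every positive density with these two properties is a limit of marginals.

Now delete $A\to Y_1$. By Lemma 4.3 of [18], the observed independences do not change. However, some densities satisfying them now lie at positive distance from every marginal. The SG alone therefore cannot tell us whether it has captured all the testable content of a model.

## 3 Background and Preliminaries

A CG has lines ($-$), arrows ($\to$), and no partially directed cycle. Its *blocks* are its connected components under lines. For a vertex set $Q$, let $\mathrm{pa}(Q)$ be the set of parents outside $Q$. Let $\mathrm{bd}(Q)$ be the set of vertices outside $Q$ with an arrow into $Q$ or a line to $Q$. We list the blocks so that arrows point forward, and write $\Pi(B)$ for the union of the blocks before $B$.

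A set is *anterial* if its boundary is empty. Its *moral graph* is obtained by joining all parents of each of its blocks and dropping directions. A set $J$ *separates* $E$ from $F$ if it does so in the moral graph of the smallest anterial set containing $E\cup F\cup J$. For CGs this is the s-separation of [18].

As in [18], $\mathcal P(\mathcal G)$ is the set of laws for which every separation yields a conditional independence. Positivity is not assumed, and state spaces are standard Borel. The vertices are split into an observed set $V$ and a hidden set $W$. The marginal model $\mathcal M(\mathcal G)$ is the set of $V$-marginals of members of $\mathcal P(\mathcal G)$, with hidden state spaces unrestricted.

Distances, limits and closures refer to total variation. We use three standard facts.

* **(F1)** Every CG has a strictly positive law on finite state spaces whose independences are exactly its separations [20].
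* **(F2)** Conditional independence is preserved under limits [13].
* **(F3)** Suppose $P$ is generated in stages, and a new kernel for stage $j$, applied to $P_{<j}$, gives a law within $\delta_j$ of $P_{\le j}$. Then using all the new kernels gives a law within $\sum_j\delta_j$ of $P$. This follows by telescoping.

The next lemma is a form of the block-recursive Markov property (compare [9]).

**Lemma 3.1** *A law lies in $\mathcal P(\mathcal G)$ if and only if, for every block $B$ and every $Q\subseteq B$, the conditional law of $X_Q$ given $X_{(\Pi(B)\cup B)\setminus Q}$ depends only on $X_{\mathrm{bd}(Q)}$.*

## 4 An Exact Representation of CG Marginal Models

Call a CG *canonical* if its hidden vertices have no parents and no lines. We associate a canonical CG $\bar{\mathcal G}$ with every CG $\mathcal G$. Lemmas 4.1 and 4.2 give the two inclusions between their marginal models, and Theorem 4.1 combines them. For DAGs the construction is that of [3].

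A *hidden component* is a connected component of $W$ under lines. For $v\in V$, let $\hat v$ consist of $v$ and the hidden components joined to $v$ by a line, and put $\partial v=\mathrm{bd}(\hat v)$. A hidden component $H$ *feeds* $v$ if there are hidden components $H=H_0,\dots,H_k$, with $k\ge0$, such that each has an arrow into the next and $H_k$ meets $\partial v$.

The graph $\bar{\mathcal G}$ has the vertices $V$ and one hidden vertex $h_H$ for each hidden component $H$. For $u,v\in V$, its edges are:

* $u-v$, if $u\in\partial v$ lies in the block of $v$;
* $u\to v$, if $u$ lies in an earlier block and belongs to $\partial v$, or to $\mathrm{bd}(H)$ for some $H$ feeding $v$;
* $h_H\to v$, if $H$ feeds $v$.

This is a CG whose observed blocks are the nonempty sets $B\cap V$.

**Lemma 4.1** $\mathcal M(\mathcal G)\subseteq\mathcal M(\bar{\mathcal G})$.

Within a block, the hidden components can be generated after the observed vertices. The noise used for this purpose becomes the new hidden variables.

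**Lemma 4.2** $\mathcal M(\bar{\mathcal G})\subseteq\mathcal M(\mathcal G)$.

Here each hidden vertex records the whole boundary of its component. Conditioning on it then amounts to conditioning on that boundary.

**Theorem 4.1** *For every CG $\mathcal G$, every hidden set $W$, and all observed state spaces, $\mathcal M(\mathcal G)=\mathcal M(\bar{\mathcal G})$.*

*Proof:* Combine Lemmas 4.1 and 4.2. □

**Corollary 4.1** *The graphs $\mathcal G$ and $\bar{\mathcal G}$ have the same separations among observed vertices. The model $\mathcal M(\mathcal G)$ is determined by the subgraph of $\bar{\mathcal G}$ on $V$ and the maximal child sets of the hidden vertices of $\bar{\mathcal G}$. Hence there are finitely many marginal models on given observed variables.*

## 5 Tightness of the Segregated Graph Model

From now on, variables in $V$ take values in $[0,1)$. Let $\mathcal O(\mathcal G)$ be the set of laws with an almost everywhere positive density that obey all separations among observed vertices. This is the positive part of the SG model of [18].

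Call $\mathcal G$ *tight* if $\mathcal O(\mathcal G)\subseteq\overline{\mathcal M(\mathcal G)}$. By (F2), the positive densities in that closure are then exactly the members of $\mathcal O(\mathcal G)$. A *step density* is one that is constant on the cubes of a grid of side $1/N$.

By section 4 we may assume that $\mathcal G$ is canonical, with hidden vertices listed first. We attach a system of structural equations to $\mathcal G$. Lemmas 5.1 to 5.3 pass between its solutions and the marginals of $\mathcal G$. Lemmas 5.4 and 5.5 decide when the solutions are constrained only by independences. Theorem 5.1 is the resulting criterion.

An observed vertex is *confounded* if it has a hidden parent, and *clear* otherwise. Write $C$ and $I$ for these two sets. A *cell* is a connected component of $C$, or of $I$, under lines.

A *system* $\mathcal D$ splits $V$ into a set $C$ and a set of *inputs* $I$. It gives each $v\in C$ a parent set $\pi(v)\subseteq V$, acyclically, and a nonempty finite set of *labels* $\Lambda(v)$. Both maps extend to sets by unions. In the system $\mathcal D(\mathcal G)$, the sets $\pi(v)$ and $\Lambda(v)$ are the observed and hidden parents of the whole cell of $v$.

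A *solution* consists of uniform inputs and variables $\varepsilon_\lambda$, all independent, together with equations $X_v=f_v(X_{\pi(v)},\varepsilon_{\Lambda(v)})$. Let $\mathcal S(\mathcal D)$ be the closure of the set of laws of $X_V$ under solutions.

In a *finite solution*, the digits $Y_v=\lfloor NX_v\rfloor$ satisfy equations $Y_v=g_v(Y_{\pi(v)},\varepsilon_{\Lambda(v)})$ with finite-valued $\varepsilon_\lambda$, and the remainders $NX_v-Y_v$ are fresh uniform noise. This is a solution, since private noise for $v$ can be stored with any label of $v$.

For a clear cell $T$, a positive conditional density $\kappa_T(x_T\mid x_{\mathrm{bd}(T)})$ is *local* if, for every $Q\subseteq T$, the induced conditional density of $x_Q$ given the other arguments depends only on $x_{\mathrm{bd}(Q)}$.

**Lemma 5.1** *If $q$ is the density of a finite solution of $\mathcal D(\mathcal G)$ and the $\kappa_T$ are local, then $q\prod_T\kappa_T\in\mathcal M(\mathcal G)$. The realizing law can be chosen so that each hidden variable $X_h$ records $\varepsilon_h$.*

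Thus a confounded cell can pool the information of all its parents while leaving no trace of its lines in the observed law.

Write $u\sim v$ if $\Lambda(u)\cap\Lambda(v)\ne\emptyset$, and put $N(v)=\{u\in C:u\sim v\}$, which contains $v$. In a system, *connected* refers to $\sim$, and connected components are *districts*. A *sink* of $A\subseteq C$ is a member with no child in $A$. A *funnel* is a connected set with exactly one sink, its *tip*.

A system is *saturated* if $\pi(A)\subseteq\pi(w)$ and $\Lambda(A)\subseteq\Lambda(w)$ for every funnel $A$ with tip $w$. Enlarging $\pi(w)$ and $\Lambda(w)$ in this way until nothing changes turns $\mathcal D(\mathcal G)$ into a saturated system $\mathcal D^*(\mathcal G)$. Parents still lie in earlier blocks.

**Lemma 5.2** *The finite solutions of $\mathcal D(\mathcal G)$ and of $\mathcal D^*(\mathcal G)$ have the same densities.*

Members of a funnel can send masked messages to its tip in their low-order digits. The masking adapts a construction of Evans [5].

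Order $C$ with parents before children, and put $L(v)=\pi(v)\cup\{u\in N(v):u\text{ precedes }v\}$. The ordering is *perfect* if, for every $v$:

* **(P1)** $v$ and all later members of $N(v)$ have a common label;
* **(P2)** $L(v)\subseteq L(w)$ for every later $w\in N(v)$.

**Lemma 5.3** *Call a law flat if, in every block, the clear variables are jointly uniform and independent of the other observed variables in that block and earlier blocks. Every flat law in $\overline{\mathcal M(\mathcal G)}$ lies in $\mathcal S(\mathcal D(\mathcal G))$.*

**Lemma 5.4** *Suppose $\mathcal D$ has a perfect ordering. Every product $\prod_{v\in C}r_v(x_v\mid x_{L(v)})$ of conditional step densities comes from a finite solution. Under every law in $\mathcal S(\mathcal D)$, each $X_v$, $v\in C$, is independent of the inputs and earlier variables given $X_{L(v)}$.*

A positive step density with independent uniform inputs is *admissible* if it obeys every conditional independence shared by all finite solutions. A *refutation* of $\mathcal D$ is an admissible density outside $\mathcal S(\mathcal D)$.

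**Lemma 5.5** *A saturated system with no perfect ordering has a refutation.*

A smallest counterexample would violate either a Bell inequality [2] or the principle that perfectly correlated variables need a common cause [19]. The difficulty is that all other variables may still be passing masked messages.

Given a perfect ordering of $\mathcal D^*(\mathcal G)$, define a graph $\mathcal G^\circ$ on $V$. Keep the lines between clear vertices. Give each clear vertex arrows from the rest of its boundary in $\mathcal G$. Give each confounded vertex $v$ arrows from $L(v)$. The proof below shows that $\mathcal G^\circ$ is a CG.

**Theorem 5.1** *The following are equivalent.*

1. *$\mathcal G$ is tight.*
2. *Every step density in $\mathcal O(\mathcal G)$ lies in $\overline{\mathcal M(\mathcal G)}$.*
3. *$\mathcal D^*(\mathcal G)$ has a perfect ordering, and the $\mathcal G^\circ$-parents of each block of $\mathcal G^\circ$ separate it, in $\mathcal G$, from the other vertices of earlier blocks of $\mathcal G^\circ$.*

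*Condition 3 does not depend on the orderings chosen and can be checked in polynomial time. When it holds, $\mathcal O(\mathcal G)=\mathcal O(\mathcal G^\circ)$, and every step density in this set is exactly a marginal.*

## 6 Selection Bias and Interference Analysis

Suppose $\mathcal G$ also has a set $Z$ of binary selection vertices. Let $\mathcal M_Z(\mathcal G)$ consist of the laws of $X_V$ given that all variables in $Z$ equal 1, where this event has positive probability. Applying section 4 with $Z$ counted as observed, we may again assume that $\mathcal G$ is canonical.

Let $R$ be the smallest anterial set containing $Z$. Form a CG $\mathcal G_Z$ by replacing the subgraph on $R$ with its moral graph and deleting $Z$. Comparing moral graphs shows that $J$ separates two sets in $\mathcal G_Z$ exactly when $J\cup Z$ separates them in $\mathcal G$ (see [16]). Hence $\mathcal M_Z(\mathcal G)\subseteq\mathcal M(\mathcal G_Z)$, and $\mathcal O(\mathcal G_Z)$ is the independence model under selection.

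Call a nonempty set $K\subseteq R\cap V$ *covered* if at least one of the following holds.

* (a) $K\subseteq\mathrm{pa}(B)$ for a block $B\subseteq R$ of $\mathcal G$.
* (b) $K\subseteq\mathrm{bd}(H)$ in $\mathcal G_Z$, for a hidden component $H$ of $\mathcal G_Z$.
* (c) For some block $B$ of $\mathcal G$, the set $K$ contains a clear vertex of $B$, and every such vertex $t\in K$ has $K\setminus\{t\}\subseteq\mathrm{bd}(t)$ in $\mathcal G$.

**Theorem 6.1** *Every density in $\mathcal O(\mathcal G_Z)$ that is bounded away from $0$ and $\infty$ lies in $\overline{\mathcal M_Z(\mathcal G)}$ if and only if $\mathcal G_Z$ is tight and every nonempty subset of $R\cap V$ that is complete in the projection $\bar{\mathcal G}_Z$ of $\mathcal G_Z$ is covered.*

The second condition appears because selection can create pairwise dependence without higher interactions, as Lauritzen observed [12]. The theorem shows that this is the only further obstruction.

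### 6.1 An Example of Interference on a Network

Join outcomes $Y_i$ by the lines of a connected network, with independently assigned treatments $A_i\to Y_i$. Give each unit in a set $J$ its own hidden cause $U_i\to Y_i$. Distinct cells have disjoint labels, so every ordering is perfect.

The graph is tight exactly when $J$ is empty or contains every unit. Indeed, if $i\in J$ and $k\notin J$, then $A_k\notin L(Y_i)$, while $Y_i-U_i-A_k$ is a path in the moral graph. In the other two cases the separations in condition 3 hold directly.

When every unit has a hidden cause, every positive density with independent treatments is therefore a limit of marginals. The network structure is then untestable, although no two units share a hidden cause.

## 7 Discussion and Conclusions

We have represented marginal CG models exactly and characterized when their independence supermodels are tight. Theorem 4.1 holds for all state spaces. Theorems 5.1 and 6.1 concern continuous variables and limits in total variation, and we claim no such criterion for finite state spaces.

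Throughout, the CG model is defined by the global Markov property, as in [18]. Our constructions use deterministic relations involving hidden variables. They do not describe the smaller model obtained by requiring the full law to be positive or to factorize.

## References

[1] R. Carey, M. M. Ansanelli, E. Wolfe and R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.

[2] J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.

[3] R. J. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 2016.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.

[5] R. J. Evans. Dependency in DAG models with hidden variables. arXiv:2106.07523, 2021.

[6] R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.

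[7] C. J. Fox, A. Käufl and M. Drton. On the causal interpretation of acyclic mixed graphs under multivariate normality. arXiv:1308.3728, 2013.

[8] T. Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 2012.

[9] M. Frydenberg. The chain graph Markov property. *Scand. J. Statist.*, 1990.

[10] F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.

[11] J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.*, 2014.

[12] S. L. Lauritzen. Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University, 1999.

[13] S. L. Lauritzen. Total variation convergence preserves conditional independence. *Statist. Probab. Lett.*, 2024.

[14] C. Meek and K. Sadeghi. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.

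[15] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 1994.

[16] K. Sadeghi. Marginalization and conditioning for LWF chain graphs. *Ann. Statist.*, 2016.

[17] E. Sherman and I. Shpitser. Identification and estimation of causal effects from dependent data. *NeurIPS*, 2018.

[18] I. Shpitser. Segregated graphs and marginals of chain graph models. *NIPS*, 2015.

[19] B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 2015.

[20] M. Studený and R. R. Bouckaert. On chain graph models for description of conditional independence structures. *Ann. Statist.*, 1998.

[21] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

# Supplementary Material

## 1 Proofs

### Lemma 3.1

Necessity holds because $\mathrm{bd}(Q)$ separates $Q$ from the rest of $\Pi(B)\cup B$.

For sufficiency, we show by induction that the law on each anterial set $R$ obeys separation in its moral graph. Let $B$ be the last block of $R$, and let $J$ separate $E$ from $F$. Enlarging $E$ and $F$, assume that $E,F,J$ partition $R$. Since $\mathrm{pa}(B)$ is complete, we may assume that it misses $E$.

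Then $\mathrm{bd}(E\cap B)\subseteq J$, so
$$E\cap B\perp F\mid J\cup(E\setminus B).$$
Induction gives $E\setminus B\perp F\setminus B\mid J\setminus B$. The hypothesis with $Q=B$ gives $E\setminus B\perp B\mid (F\cup J)\setminus B$. Contraction and weak union yield $E\setminus B\perp F\mid J$. Contraction with the displayed statement gives $E\perp F\mid J$. □

### Lemma 4.1

Order the blocks of $\bar{\mathcal G}$ as in $\mathcal G$, placing the $h_H$ with $H\subseteq B$ just after $B\cap V$. For $Q\subseteq B\cap V$, put $\hat Q=\bigcup_{v\in Q}\hat v$ and $\partial Q=\mathrm{bd}(\hat Q)=\bigcup_{v\in Q}\partial v\setminus Q$.

Let $P\in\mathcal P(\mathcal G)$. By Lemma 3.1, the hidden components of $B$ are independent given $X_{\Pi(B)}$ and $X_{B\cap V}$, and each depends only on its boundary. We can therefore generate $P$ block by block. First draw $X_{B\cap V}$ given $X_{\Pi(B)}$. Then set $X_H=f_H(X_{\mathrm{bd}(H)},\varepsilon_H)$ with fresh uniform $\varepsilon_H$. Assign $\varepsilon_H$ to the vertex $h_H$.

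Apply Lemma 3.1 to $\hat Q$. It shows that the law of $X_Q$, given the rest of $B\cap V$ and everything generated earlier, depends only on $X_{\partial Q}$. By repeated substitution, each hidden entry of $X_{\partial Q}$ is a function of the $\varepsilon_H$ and the observed boundary variables of the components $H$ feeding $Q$. So $X_{\partial Q}$ is a function of the variables on the boundary of $Q$ in $\bar{\mathcal G}$. Lemma 3.1 now applies to $\bar{\mathcal G}$. □

### Lemma 4.2

Take a law of $(X_V,\varepsilon)$ in $\mathcal P(\bar{\mathcal G})$. Recursively set $X_h=(X_{\mathrm{bd}(H)},\varepsilon_H)$ for all $h\in H$. Then $X_{\Pi(B)}$ carries the same information as the variables before $B\cap V$ in $\bar{\mathcal G}$. The $\varepsilon_H$ with $H\subseteq B$ are independent of each other and of $(X_{\Pi(B)},X_{B\cap V})$.

Fix $Q\subseteq B$. Call a hidden component of $B$ *inner* if it lies in $Q$, and *outer* otherwise. Let $Q_1$ consist of the observed vertices of $Q$ with no line to an outer component. Conditioning on $X_{(\Pi(B)\cup B)\setminus Q}$ is the same as conditioning on $X_{\Pi(B)}$, on $X_{(B\cap V)\setminus Q_1}$, and on $\varepsilon_H$ for outer $H$.

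An outer component that meets $Q$, or has a line to $Q$, has a vertex in $\mathrm{bd}(Q)$. So $X_{\mathrm{bd}(Q)}$ determines the variables of $Q$ that lie in outer components or in $(Q\cap V)\setminus Q_1$.

Since $\partial Q_1\subseteq\mathrm{bd}(Q)\cup((Q\cap V)\setminus Q_1)$, it also determines $X_{\partial Q_1}$. By construction, this determines the variables on the boundary of $Q_1$ in $\bar{\mathcal G}$. Hence the conditional law of $X_{Q_1}$ depends only on $X_{\mathrm{bd}(Q)}$.

Finally, each inner component is a function of $X_{Q\cap V}$, $X_{\mathrm{bd}(Q)}$ and its independent $\varepsilon_H$. Lemma 3.1 applies. □

### Corollary 4.1

Apply Theorem 4.1 to the law given by (F1) for either graph. Its marginal obeys the observed separations of the other graph, which proves the first claim.

If all children of a hidden vertex $h'$ of $\bar{\mathcal G}$ are children of another hidden vertex $h$, then deleting $h'$ preserves the marginal model. In one direction, replace $X_h$ by $(X_h,X_{h'})$ and use Lemma 3.1. In the other, make $X_{h'}$ constant. Childless hidden vertices can also be deleted. □

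### Lemma 5.1

Store each $\varepsilon_h$ in $X_h$, along with the independent keys described below. Generate the blocks in order.

For a confounded cell $S$, put $M=N^{|S|}$. Compute $(Y_v)_{v\in S}$ from the finite solution and encode it as $m\in\mathbb Z_M$. This is a function of the parents of $S$.

For each ordered pair $(u,v)$ joined by a line in $S$, take uniform keys $k,k'\in\mathbb R/\mathbb Z$ and $j\in\mathbb Z_M$. Store $k$ in a hidden parent of $u$, and store $k',j$ in a hidden parent of $v$. Define $\xi,\zeta\in\mathbb R/\mathbb Z$ by
$$\xi=\zeta+k,\qquad \zeta=(M+1)\xi+k',\qquad \lfloor M\xi\rfloor=m+j \pmod M. \tag{1}$$
The first two equations give $M\xi=-k-k'$. This has one root in each interval $[i/M,(i+1)/M)$, so (1) has a unique solution. For fixed $m$, the variables $k$, $M\xi \bmod 1$ and $\lfloor M\xi\rfloor$ are independent and uniform. Hence so are $\xi$ and $\zeta$.

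Give $\xi$ to $u$ and $\zeta$ to $v$. Let $\rho_v\in[0,1)$ encode, by a measure-preserving isomorphism, the variables given to $v$ and one further uniform key stored in a hidden parent of $v$. Put $X_v=(Y_v+\rho_v)/N$. Then draw the clear cells of the block independently from the $\kappa_T$.

The $\rho_v$ are uniform and independent of each other, of all the $\varepsilon_h$, and of earlier observed variables. So the observed density is $q\prod_T\kappa_T$.

To check Lemma 3.1, fix $Q\subseteq B$, and let $Q'$ be a component of $Q\cap C$ under lines, lying in the cell $S$. We claim that $X_{\mathrm{bd}(Q)}$ determines $X_{Q'}$. It contains the keys of all vertices of $Q'$.

It also determines $m$. If $Q'=S$, it contains all parents of $S$. Otherwise some line joins $u\in S\setminus Q$ to $v\in Q'$, and the third equation of (1) recovers $m$ from $X_u$ and the key $j$ of $v$.

For pairs inside $Q'$, equations (1) now determine both variables. For pairs with one end outside $Q'$, one of the first two equations gives the inside variable from the outside variable and an inside key. This proves the claim. By locality, the conditional law of $X_{Q\cap I}$ then also depends only on $X_{\mathrm{bd}(Q)}$. □

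### Lemma 5.2

It suffices to undo one enlargement, for a funnel $A$ with tip $w$. Take a finite solution of the enlarged system. Choose a finite abelian group $\Gamma$ with one coordinate for each $a\in A\setminus\{w\}$. Let $m_a\in\Gamma$ encode $(Y_{\pi(a)},\varepsilon_{\Lambda(a)})$ in coordinate $a$ and be zero elsewhere.

Choose a spanning tree of $A$ under $\sim$. For each edge, store a uniform element of $\Gamma$ with a common label of its ends, and give it opposite signs at the two ends. Let $z_a$ be the signed sum at $a$. Then $\sum_{a\in A}z_a=0$, and the $z_a$ with $a\ne w$ are independent and uniform.

Choose a child $c(a)\in A$ of each $a\ne w$, and put
$$\eta_a=m_a+z_a+\sum_{b:\,c(b)=a}\eta_b .$$
These variables are uniform, mutually independent, and independent of the inputs and the original $\varepsilon$. Each $a\ne w$ appends $\eta_a$ to $Y_a$ as a further digit. All other vertices of $C$ append fresh uniform digits. The density is unchanged.

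Using only its old parents and labels, $w$ computes $z_w+\sum_{c(b)=w}\eta_b=\sum_{a\ne w}m_a$. This supplies all the missing arguments of its equation. □

### Lemma 5.3

Let $P\in\mathcal P(\mathcal G)$ have a marginal within $\delta$ of the flat law. Fix an observed block $B$, and write $\Pi=\Pi(B)$, $S=B\cap C$ and $T=B\cap I$. Let $\mu$ be the uniform law of $X_T$.

The conditional law of $X_T$ given $X_{\Pi\cup S}$ involves only observed variables. So $P_{\Pi\cup B}$ is within $2\delta$ of $P_{\Pi\cup S}\otimes\mu$, and $P_{\Pi\cup T}$ is within $2\delta$ of $P_\Pi\otimes\mu$.

Let $\nu_t$ be the kernel of $X_S$ given $X_\Pi$ and $X_T=t$. By Lemma 3.1 it is a product over confounded cells, each factor depending only on $t$ and the parents of the cell. The two bounds above show that the distance between $P_\Pi\otimes\nu_t$ and $P_{\Pi\cup S}$ has $\mu$-average at most $4\delta$. Fix a value $t$ for which it is at most $4\delta$.

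Now generate $X_S$ from $\nu_t$, and $X_T$ independently from $\mu$. The error at this stage is at most $6\delta$. Doing this in every block gives a solution of $\mathcal D(\mathcal G)$. Apply (F3) and let $\delta\to0$. □

### Facts about systems

A system defines a DAG in which inputs and labels are roots. Solutions obey its separations, by Lemma 3.1.

Conversely, an independence shared by all finite solutions is a separation in this DAG. If it were not, (F1) would give a discrete law violating it. Perturb the input probabilities to be rational, and spread each observed value uniformly over an interval with rational endpoints. This gives a finite solution violating the independence.

**(B)** List inputs first and parents before children. Let $\Delta$ be the district of $v$ among the vertices of $C$ up to $v$. In any solution, the law of $X_v$ given the earlier variables and all $\varepsilon_\lambda$ with $\lambda\notin\Lambda(\Delta)$ depends only on $X_{(\Delta\cup\pi(\Delta))\setminus\{v\}}$.

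This is the district property of [21]. It holds because, in the relevant moral graph, all neighbors of $\{v\}\cup\Lambda(\Delta)$ lie in $\Delta\cup\pi(\Delta)$.

A *source* is a vertex $s\in C$ with $\pi(s)\subseteq I$. It is *simplicial* if the members of $N(s)$ have a common label and $\pi(s)\subseteq\pi(w)$ for all $w\in N(s)$. A perfect ordering has the following two properties.

**(O1)** If $s$ is a source, the first member $u$ of $N(s)$ is a simplicial source with $\pi(u)\subseteq\pi(s)$.

Indeed, $L(u)\subseteq L(s)$, and no member of $N(s)$ precedes $u$, so $L(u)\subseteq\pi(s)$. Thus $u$ is a source with no earlier neighbor, and (P1) and (P2) make it simplicial.

**(O2)** If $C$ is connected, its last vertex $z$ satisfies $L(z)\supseteq(C\setminus\{z\})\cup\pi(C)$.

By (P1), deleting vertices in order preserves connectedness. So every $v\ne z$ has a later neighbor $w$, and $L(v)\cup\{v\}\subseteq L(w)$. Iterate.

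### Lemma 5.4

Represent $r_v$ by an independent random function $F_v$ from values of $Y_{L(v)}$ to values of $Y_v$. Store $F_v$ with the label given by (P1). This use of shared response functions follows [11].

A vertex $w$ can compute the entries of $Y_{L(w)}$ in order. Each $u\in L(w)$ is either a parent or an earlier neighbor. In the latter case $w$ has access to $F_u$, and $L(u)\subseteq L(w)$. It then outputs $F_w(Y_{L(w)})$.

The second assertion follows from (B), from (O2) applied to $\Delta$, and from (F2). □

### Lemma 5.5

**Step 1: smaller systems.** For $A\subseteq C$, let $\mathcal D[A]$ be obtained by turning $C\setminus A$ into inputs. Solutions restrict to $\mathcal D[A]$ by keeping the equations for $A$. Call $A$ *reachable* if it arises from $C$ by repeatedly deleting a sink or passing to a district, as in [21].

Suppose the laws of a sequence of solutions converge to $p$.

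* **(R1)** After a sink $z$ is deleted, the restricted laws converge to $p$ with $X_z$ replaced by an independent uniform variable.
* **(R2)** Let $A$ be a district. Suppose that, under $p$, each variable in $C\setminus A$ is uniform and independent of its predecessors in an order as in (B). Then the restricted laws converge to $p$.

The first statement is immediate. For the second, (B) shows that conditioning additionally on $\varepsilon_{\Lambda(A)}$ does not change the law of $X_v$, $v\in C\setminus A$, given its predecessors. This law is asymptotically uniform. Apply (F3), generating $\varepsilon_{\Lambda(A)}$ first.

Finite solutions of $\mathcal D[A]$ give finite solutions of $\mathcal D$. With (R1) and (R2), this shows that a refutation of $\mathcal D[A]$ refutes $\mathcal D$ whenever $A$ is reachable.

For a simplicial source $s$, let $\mathcal D/s$ make $s$ an input and add it to $\pi(w)$ for all $w\in N(s)\setminus\{s\}$. A refutation $p$ of $\mathcal D/s$ also refutes $\mathcal D$. It is admissible, because finite solutions of $\mathcal D/s$ become finite solutions of $\mathcal D$ when $Y_s$ is stored with the common label.

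Suppose solutions of $\mathcal D$ converged to $p$. Regenerate $\varepsilon_{\Lambda(s)}$ from its conditional law given $(X_s,X_{\pi(s)})$, using noise stored with the common label. Every vertex that uses these variables can perform this computation in $\mathcal D/s$. Making $X_s$ an independent uniform input changes the law by $o(1)$. So $p\in\mathcal S(\mathcal D/s)$, a contradiction.

Both operations preserve saturation. For $\mathcal D/s$, note that the tip of a funnel meeting $N(s)$ lies in $N(s)$. Also, placing $s$ before a perfect ordering of $\mathcal D/s$ gives a perfect ordering of $\mathcal D$.

**Step 2: a smallest counterexample.** Let $\mathcal D$ be saturated, with no perfect ordering and no refutation, and with $|C|$ minimal. By Step 1, it has no simplicial source, and $\mathcal D[A]$ has a perfect ordering for every reachable $A\ne C$.

The set $C$ is connected. Otherwise (O1), applied to the district of a source, would give a simplicial source of $\mathcal D$.

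It also has at least two sinks. Clearly $|C|>1$. If $z$ were the only sink, then $C$ would be a funnel, and $z$ would have all labels and parents of $C$. A simplicial source of $\mathcal D[C\setminus\{z\}]$ would then be simplicial in $\mathcal D$.

Suppose some connected set contains $u$ and $y$ and has no other sinks. Let $A(u,y)$ be the largest such set. It is reached by repeatedly deleting sinks other than $u,y$ and passing to the district of $u$. It exists whenever $u\sim y$. If $u$ is a source, then $y$ is the only sink of $A(u,y)\setminus\{u\}$.

The next two steps specify laws $p$ through a few leading binary digits, with all other digits independent and fair. We show that $p\notin\mathcal S(\mathcal D)$ and that mixtures of $p$ with the uniform law are admissible. Since $\mathcal S(\mathcal D)$ is closed, a mixture close to $p$ is a refutation.

**Step 3: the copy test.** *There is no source $s$ such that:*

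* *the members of $N(s)$ have no common label;*
* *no two of them are separated by a set of observed vertices;*
* *$A(s,w)\setminus\{s\}$ is connected for every $w\in N(s)\setminus\{s\}$.*

Suppose $s$ is such a source. Let all members of $N(s)$ have the same fair leading bit under $p$. In any separation, one side misses $N(s)$ and is therefore independent of everything else. So the mixtures are admissible.

Suppose solutions converge to $p$. Let $\sigma=\pm1$ code the leading bit of $X_s$, and let $E_w$ be conditional expectation given $(X_I,\varepsilon_{\Lambda(w)})$. We claim that $\|\sigma-E_w\sigma\|_2\to0$ for every $w\in N(s)$. This is trivial for $w=s$.

Put $A=A(s,w)$. If $s$ has a child in $A$, then $A$ is a funnel with tip $w$. So $\Lambda(s)\subseteq\Lambda(w)$, and the claim holds.

Otherwise, restrict the solutions to $A$. Here (R2) applies at each district step, since the remaining members of $N(s)$ stay in the district of $s$. The leading bits of $X_s$ and $X_w$ therefore still agree with probability tending to one.

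The set $A\setminus\{s\}$ is a funnel with tip $w$. So the restricted $X_w$ is a function of $X_I$, $\varepsilon_{\Lambda(w)}$ and the new independent inputs. The equation for the source $s$ and its arguments are unchanged. This proves the claim.

By independence, the product of the $E_w$ is conditional expectation given $X_I$. Hence $\|\sigma-E[\sigma\mid X_I]\|_2\to0$. But under $p$, the bit $\sigma$ is fair and independent of $X_I$, a contradiction.

**Step 4: the Bell test.** Let $u\sim s$ be distinct sources. A *certificate for $u$ against $s$* is either:

* an input $y\in\pi(u)\setminus\pi(s)$; or
* a vertex $y\in N(u)\setminus\{u\}$ whose district $\Delta$ in $A(u,y)\setminus\{u\}$ misses $N(s)$.

*The sources $u$ and $s$ cannot both have certificates against each other.*

Suppose they have certificates $y$ and $w$, which are necessarily distinct. Let $\alpha,\beta,a$ be independent fair bits, and put $b=a\oplus\alpha\beta$, as in [15]. Under $p$, the variables $X_y,X_u,X_s,X_w$ begin with $\alpha$, $(\alpha,a)$, $(\beta,b)$, $\beta$, respectively. Copying the settings in this way is an idea of Fritz [8].

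Every separation of the system persists in the subgraph that keeps only the three links along $y,u,s,w$. Each link is an arrow from an input or a shared label, and the labels are distinct. The separations of this subgraph follow from $X_y\perp(X_s,X_w)$, from $(X_y,X_u)\perp X_w$, and from independence of the remaining variables. So the mixtures are admissible.

Suppose solutions converge to $p$. Put
$$\Omega=(X_{\pi(u)\cap\pi(s)},\ \varepsilon_{\Lambda(u)\cap\Lambda(s)}),$$
so that $X_u\perp X_s\mid\Omega$. Now let $(\alpha,a)$ and $(\beta,b)$ denote the leading bits of $X_u$ and $X_s$. We claim that $\alpha$ is asymptotically fair and independent of $\Omega$. This is immediate if $y$ is an input.

Otherwise restrict to $A=A(u,y)$. While present, $y$ and $s$ stay in the district of $u$. The vertex $w$ can leave that district only after $s$ is deleted, and then $X_w$ is independent of all other variables in the limit. So (R2) applies throughout.

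The vertex $u$ is a sink of $A$. Otherwise saturation would give $\Lambda(u)\subseteq\Lambda(y)$, and hence $y\sim s$. Order $A$ with $y$ next to last and $u$ last. In the limit, $X_y$ is uniform and independent of its predecessors. Since $\Lambda(\Delta)$ misses $\Lambda(s)$, fact (B) makes $X_y$ asymptotically independent of $\Omega$.

The leading bit of $X_y$ agrees with $\alpha$ with probability tending to one, and restriction does not change the law of $(\alpha,\Omega)$. This proves the claim. The same holds for $\beta$.

Given $\Omega$, the pairs $(\alpha,a)$ and $(\beta,b)$ are independent. Two functions $a(\alpha),b(\beta)$ satisfy $a\oplus b=\alpha\beta$ for at most three of the four settings [2]. So this equation holds with probability at most $3/4+o(1)$. Under $p$ it always holds, a contradiction.

**Step 5: finding certificates.** For a source $s$, put $\Phi(s)=N(s)\cup\pi(s)$.

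*Let $u\sim s$ be sources with $\Phi(u)\not\subseteq\Phi(s)$. Then $u$ has a certificate against $s$, unless the sinks of $C$ are exactly $s$ and a member of $N(u)\setminus N(s)$.*

We may assume $\pi(u)\subseteq\pi(s)$. Choose $y\in N(u)\setminus N(s)$ with no proper ancestor in that set, and put $A=A(u,y)$. Suppose $y$ is not a certificate, so its district in $A\setminus\{u\}$ meets $N(s)$.

Every other district of $A\setminus\{u\}$ contains a neighbor of $u$. This neighbor is a proper ancestor of $y$, so it lies in $N(s)$. Hence $(A\setminus\{u\})\cup\{s\}$ is connected and has no sinks other than $s,y$. Thus $A(s,y)$ exists.

If $A(s,y)\ne C$, it has a perfect ordering, which ends in $s$ or $y$. Since $s$ is a source and $s\not\sim y$, property (O2) forces $s\in\pi(y)$. Then $A(s,y)$ is a funnel with tip $y$, so $s\sim y$, a contradiction. Hence $A(s,y)=C$, and Step 2 shows that the sinks are exactly $s$ and $y$.

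**Step 6: conclusion.** Call a source $s$ *nested* if the members of $N(s)$ are pairwise adjacent under $\sim$ and $\pi(s)\subseteq\pi(w)$ for all $w\in N(s)$. A nested source is not simplicial, so $N(s)$ has no common label. Adjacent vertices cannot be separated, and paths through $s$ can be shortcut. Step 3 therefore shows that there is no nested source.

*Case 1: some source $s$ is a sink.* Let $u$ be a simplicial source of $\mathcal D[C\setminus\{s\}]$. It is a source of $\mathcal D$, and $u\sim s$ because it is not simplicial in $\mathcal D$.

If $\Phi(u)\subseteq\Phi(s)$, then $u$ is nested. If $\Phi(s)\subseteq\Phi(u)$, then $s$ is nested. So neither inclusion holds. Step 5 gives $s$ a certificate against $u$, since the sink $s$ is neither $u$ nor a member of $N(s)\setminus N(u)$.

Take $y\in\Phi(u)\setminus\Phi(s)$. If $y$ is an input, it is a certificate. Otherwise $A(u,y)$ omits the sink $s$, so the neighbors of $u$ in it are pairwise adjacent. Then $A(u,y)\setminus\{u\}$ is a funnel with tip $y$. Its labels lie in $\Lambda(y)$, which misses $\Lambda(s)$. So $y$ is again a certificate. This contradicts Step 4.

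*Case 2: no source is a sink.* By Steps 4 and 5, the sets $\Phi$ of adjacent sources are comparable. Choose a source $s$ with $\Phi(s)$ minimal.

For each sink $z$, property (O1) gives a source $u\in N(s)$ that is simplicial in $\mathcal D[C\setminus\{z\}]$. Minimality gives $\Phi(s)\subseteq\Phi(u)$. So the members of $N(s)\setminus\{z\}$ are pairwise adjacent, and their parent sets contain $\pi(s)$.

For $w\in N(s)\setminus\{s\}$, choose a sink $z\ne w$. Then $\pi(s)\subseteq\pi(w)$. Moreover, $A(s,w)$ omits $z$, so $A(s,w)\setminus\{s\}$ is connected. As $s$ is not simplicial, $N(s)$ has no common label.

Finally, take distinct $w,w'\in N(s)$. If some sink differs from both, then $w\sim w'$. Otherwise every vertex of the connected set $C$ is an ancestor of $w$ or $w'$, and the moral graph joins them by a path through labels only. In either case they cannot be separated. This contradicts Step 3. □

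### Theorem 5.1

**The graph $\mathcal G^\circ$ is a CG.** Contract its clear cells. Call $u\to v$ *new* if $v\in C$ and $u\in L(v)\setminus\pi(v)$. Every other arrow goes to a later block of $\mathcal G$, or from a confounded vertex to a clear cell in the same block.

So a shortest directed cycle contains a new arrow $u\to v$. By (P2), $L(u)\subseteq L(v)$. Hence the predecessor of $u$ on the cycle is not $v$ and has an arrow into $v$. This shortens the cycle, a contradiction.

**3 implies 1.** By condition 3, every $p\in\mathcal O(\mathcal G)$ has the form
$$p=\prod_{v\in C}p(x_v\mid x_{L(v)})\prod_Tp(x_T\mid x_{\mathrm{bd}(T)}). \tag{2}$$
The clear kernels are local, because the boundary of a set of clear vertices is observed. By Lemma 3.1, these two properties characterize $\mathcal O(\mathcal G^\circ)$.

For any $p\in\mathcal O(\mathcal G^\circ)$, let $p^N$ be its average over the grid of side $1/N$. Replace each factor $p(x_v\mid x_{L(v)})$ in (2) by $p^N(x_v\mid x_{L(v)})$. By Lemmas 5.4, 5.2 and 5.1, the result lies in $\mathcal M(\mathcal G)$.

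The error at each stage is at most $2\|p^N-p\|_1$, which tends to zero. So (F3) gives $p\in\overline{\mathcal M(\mathcal G)}$. For a step density and a suitable $N$, there is no error. Finally, (F2) gives $\mathcal O(\mathcal G^\circ)\subseteq\mathcal O(\mathcal G)$.

**1 implies 2.** This is immediate.

**2 implies 3.** Write $\mathcal D^*=\mathcal D^*(\mathcal G)$. The laws of its finite solutions are flat. They lie in $\mathcal M(\mathcal G)$, by Lemmas 5.1 and 5.2 with uniform clear kernels. Hence every admissible density is flat and lies in $\mathcal O(\mathcal G)$.

By condition 2 and Lemma 5.3, such a density lies in $\mathcal S(\mathcal D(\mathcal G))\subseteq\mathcal S(\mathcal D^*)$. Lemma 5.5 now shows that a perfect ordering exists. Fix any one.

Take the law given by (F1) for $\mathcal G$, and spread the values of each observed variable uniformly over equal subintervals. Call the result $P$ and its marginal $p$. Replace the kernels of all clear cells by uniform ones to obtain $P^0$. Its marginal is the flat step density
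$$p^0=p\Big/\prod_Tp(x_T\mid x_{\mathrm{bd}(T)}).$$

We claim that $p^0\in\mathcal O(\mathcal G)$. On an anterial set, $P^0$ is a product of hidden marginals and factors $P(x_{B\cap C}\mid x_{\mathrm{pa}(B)})$ with $B\cap C\ne\emptyset$. In the moral graph, $\mathrm{pa}(B)$ is complete, and each vertex of $B\cap C$ is adjacent to a hidden member of it. After any observed set is removed, the remaining arguments of each factor therefore lie in one connected component. This proves the claim.

By condition 2 and Lemmas 5.3 and 5.4, $p^0=\prod_{v\in C}p^0(x_v\mid x_{L(v)})$. Hence $p$ factorizes over the blocks of $\mathcal G^\circ$. In any block order, each block is then independent of the earlier ones given its parents. By the choice of $P$, these independences are separations in $\mathcal G$.

**Complexity.** The projection $\bar{\mathcal G}$ is computed by reachability. The largest funnel with tip $w$ is found by repeatedly deleting other sinks and passing to the district of $w$. Saturation needs polynomially many enlargements.

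To find a perfect ordering, repeatedly replace $\mathcal D$ by $\mathcal D/s$ for any simplicial source $s$. If $\mathcal D$ has a perfect ordering, such a source exists by (O1), and Lemma 5.4 shows that $\mathcal D$ has no refutation. Then $\mathcal D/s$ has none by Step 1 above, so it has a perfect ordering by Lemma 5.5. No backtracking is needed. It remains to test at most $|V|$ separations. □

### Theorem 6.1

Here $C$ and $I$ are the confounded and clear vertices of $\mathcal G$, including those in $Z$. For a hidden component $H$ of $\mathcal G_Z$, the set $\mathrm{bd}(H)$ is taken in $\mathcal G_Z$.

For a non-hidden block $B\subseteq R$, put $E_B=V\cap((B\cap C)\cup\mathrm{pa}(B))$. If $B$ has no hidden parent, then $E_B\subseteq\mathrm{pa}(B)$. Otherwise its hidden parents lie in one hidden component $H_B$ of $\mathcal G_Z$, and $E_B\subseteq\mathrm{bd}(H_B)$. In either case, all nonempty subsets of $E_B$ are covered.

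**Necessity.** Since $\mathcal M_Z(\mathcal G)\subseteq\mathcal M(\mathcal G_Z)$, condition 2 of Theorem 5.1 holds for $\mathcal G_Z$. So $\mathcal G_Z$ is tight.

Suppose a complete set $K$ is not covered. Choosing two values for each coordinate in $K$, and one for each other coordinate, defines a cube with $2^{|K|}$ corners. Call a function *balanced* if, on almost every such cube, its products over the even and odd corners agree. Functions that omit a variable of $K$ are balanced. So are products and $L^1$ limits of balanced functions.

Fix $P\in\mathcal P(\mathcal G)$. List the non-hidden vertices of $R$ in groups, block by block, with $B\cap C$ before $B\cap I$. Let $f_j$ be the density of the absolutely continuous part of the law of the first $j$ groups, using counting measure on $Z$.

Lebesgue decomposition of kernels gives $f_j=f_{j-1}k_j$, where $k_j$ is the density of the absolutely continuous part of the conditional law of group $j$. We show by induction that $f_j$ is balanced, starting from $f_0=1$.

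* Let the group be $B\cap C\ne\emptyset$. In the moral graph of the part of $R$ up to $B$, all neighbors of $B\cup H_B$ lie in $\mathrm{bd}(H_B)\cup Z$. So $k_j$ involves only variables in $\mathrm{bd}(H_B)\cup Z$, and omits a variable of $K$.
* Let the group be $B\cap I$, disjoint from $K$. Then $k_j$ involves only this group, $E_B$ and $Z$. It again omits a variable of $K$.
* Let the group be $B\cap I$, meeting $K$. Since (c) fails, there are $t\in K\cap B\cap I$ and $u\in K\setminus(\{t\}\cup\mathrm{bd}(t))$. Generating $X_t$ last writes $f_j$ as a function omitting $t$ times a function omitting $u$.

Now set the selection variables to 1 and normalize. This shows that, for every law in $\mathcal M_Z(\mathcal G)$, the absolutely continuous part of its marginal on $R\cap V$ has a balanced density. The same holds for limits.

Let $\sigma(x)=\pm1$ code the leading bit of $x$. The density $1+\frac12\prod_{v\in K}\sigma(x_v)$ is not balanced. It lies in $\mathcal O(\mathcal G_Z)$, because no two members of $K$ can be separated. This is a contradiction.

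**Sufficiency.** Let $p\in\mathcal O(\mathcal G_Z)$ be bounded away from $0$ and $\infty$, and let $p_R$ be its marginal on $R\cap V$. In $\bar{\mathcal G}_Z$, this set is anterial and undirected.

By the pairwise Markov property, the orthogonal interaction expansion of $\log p_R$ has terms only on complete sets, and these terms are bounded. Averaging them over a grid and normalizing gives a step density $\tilde p_R=\prod_K\phi_K$, with positive step factors, arbitrarily close to $p_R$.

By the proof of Theorem 5.1, $p$ is therefore a limit of densities
$$\tilde p_R\;q\prod_{T\cap R=\emptyset}\kappa_T, \tag{3}$$
where $q$ comes from a finite solution of $\mathcal D(\bar{\mathcal G}_Z)$ and the $\kappa_T$ are local. Use a common grid for $\tilde p_R$ and this solution. We show that (3) lies in $\mathcal M_Z(\mathcal G)$.

First we define a law for the canonical CG $\mathcal G-Z$.

* For each hidden component $H\subseteq R$ of $\mathcal G_Z$, each $h\in H$ holds an independent uniform pair $(g_h,e_h)$. Here $g_h$ is a guess for $Y_{\mathrm{bd}(H)}$, and $e_h$ is a possible value of $\varepsilon_H$. Hidden vertices outside $R$ keep their original laws.
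* A confounded vertex in $R\cap V$ outputs its own entry in the guess of one of its hidden parents.
* A confounded vertex outside $R$ uses its equation from (3). It substitutes $(g_h,e_h)$ for $(Y_{\mathrm{bd}(H)},\varepsilon_H)$, where $h\in H$ is a parent of its cell.
* Assign each $\phi_K$ of type (c) to the clear cell containing $K\cap B\cap I$. The kernel of each clear cell in $R$ is the normalized product of its assigned factors. It is local by (c), and its normalizer is a step function of $x_{E_B}$. Clear cells outside $R$ keep their kernels.

Lemma 5.1 gives a law $P^0\in\mathcal P(\mathcal G-Z)$ with these equations and kernels.

Next we define a weight $\omega_B$, depending on $X_{\mathrm{pa}(B)\setminus Z}$, for each non-hidden block $B\subseteq R$. If $B$ has hidden parents, include the indicator that they all hold the same pair and that this guess is correct on $\mathrm{pa}(B)\cap V$.

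Together these indicators force a common pair $(g,e)$ on each $H$. They also force $g=Y_{\mathrm{bd}(H)}$, since each vertex of $\mathrm{bd}(H)$ either outputs its entry of $g$ or is checked as a parent.

Multiply into the weights the unassigned $\phi_K$, the normalizers above, and, once for each $H$, the probability that $\varepsilon_H=e$. Each is a function of the observed parents of some block, or of a pair held by a hidden parent. Rescale so that $0\le\omega_B\le1$. Reweighting $P^0$ by $\prod_B\omega_B$ gives exactly the observed density (3).

It remains to realize this reweighting by selection. Put $\omega_B=1$ outside $R$. Draw the hidden vertices as in $P^0$, and process the other blocks of $\mathcal G$ in order.

*Reject* $B$ if one of its non-hidden parents equals 0. Otherwise reject it with probability $1-\omega_B$. In a rejected block, set all variables to 0. In an accepted block, set selection variables to 1 and draw the others from their kernel under $P^0$. Almost surely none of these equals 0.

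The law of each block depends only on its parents. If $\emptyset\ne Q\subsetneq B$, then $\mathrm{bd}(Q)$ contains a vertex of $B$, which reveals whether $B$ was rejected. If it was, $X_Q$ is constant. If it was not, the conditional law of $X_{Q\setminus Z}$ is the one under $P^0$. So Lemma 3.1 places the new law in $\mathcal P(\mathcal G)$.

Rejection propagates along arrows, so all selection variables equal 1 exactly when no block in $R$ is rejected. Conditioning on this event reweights $P^0$ by $\prod_B\omega_B$, as required. □
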